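# How many occupancy features does apprenticeship learning need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convex approach to apprenticeship learning in large Markov decision processes (MDPs). In this approach the unknown cost is a combination of $n$ cost features, and the learner's occupancy measure is sought in the span of $d$ occupancy features. Existing guarantees are relative to this span and do not say whether a good small span exists. We ask how large $d$ must be for one span to serve every expert to relative accuracy $\varepsilon$. With $K$ actions and effective horizon $H$, the worst-case answer is $d=n^{k}$, where $k=(1/\varepsilon)^{\Theta(H\log K)}$, however many states there are. Thus signed combinations of polynomially many base policies suffice, whereas mixtures can require exponentially many. As $K\to\infty$ we determine the exponent up to a constant factor: it is the square root of the number of action sequences that matter at accuracy $\varepsilon$. Penalizing the constraints instead of enforcing them can save many features, but the worst case remains doubly exponential in $H/\log H$. The main tool for the upper bound is an analytic continuation of the entropy-regularized optimal policy to complex temperatures.

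## 1 Introduction

In apprenticeship learning (AL), a learner tries to do as well as an expert on every cost in a known linear family [1]. This amounts to matching the expert's feature expectations, which is a convex program over occupancy measures [2]. The program has one variable for each state-action pair. To handle large MDPs, Kamoutsi, Banjac and Lygeros [3] restrict it to the span of $d$ occupancy features and penalize constraint violations, following the treatment of the forward problem in [4, 5]. Their method therefore takes two matrices as input: a cost basis $\Psi$ with $n$ columns and an occupancy basis $\Phi$ with $d$ columns. Their guarantee is useful when the span of $\Phi$ contains a nearly feasible point that imitates the expert. Since $\Phi$ is fixed before the demonstrations are drawn, it is natural to ask how large $d$ must be, in terms of $n$, for this to hold whoever the expert is.

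Several ways of choosing such a basis have been proposed. Banijamali et al. [6] take signed combinations of the occupancy measures of given policies, and relate them to state-wise mixtures of those policies under an overlap condition. Kamoutsi et al. [7] point out the difficulty of choosing occupancy features and suggest using heuristic policies. Agarwal et al. [8] represent all occupancy measures in an affine basis, whose size grows with the number of states if the representation is exact. One can also store a library containing a good policy for each cost [9], but such a library may need exponentially many members in $n$ (see Section 3.1).

In this work we show that a span of dimension polynomial in $n$ always exists, and we determine the order of the exponent. For the upper bound, we construct near-optimal occupancy measures that are polynomials in the cost. The idea of truncating a Taylor series after mapping a disc into a region of analyticity comes from Barvinok's work on partition functions [10]. Our contribution is to exhibit such a region for the soft Bellman equation, uniformly over all MDPs. The sharp bound for many actions uses a polynomial form of the quantum search method of Høyer, Mosca and de Wolf [11]. The first lower bound combines the Nisan–Szegedy argument for the OR function [12] with a random selection of coordinates, in the spirit of [13, 14]. The second embeds the sum-check protocol [15] in an MDP, applying it to an inner product as in [16].

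Sampling-based planners [17, 18] also inspect a number of costs that does not depend on the state space, and they offer another route to polynomial planners. That route loses in the exponent. For instance, the multilevel scheme in [18, Theorem 1.1] branches by a factor of at least $4K^2H^2$ per level, which leads to $\log(KH)$ where we obtain $\log K$.

We know of no earlier matching bounds on the number of occupancy features in terms of the number of cost features. Our results concern the existence of a basis. We do not claim that it can be computed in time independent of the number of states.

**Notation.** Logarithms are natural unless a base is shown, and $[m]=\{1,\dots,m\}$. The positive and negative parts of a vector are $[u]_+$ and $[u]_-$. The probability simplex on a finite set $S$ is $\mathcal P(S)$. The degree of a vector-valued polynomial is the largest total degree of its coordinates.

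## 2 Preliminaries

Let $(\mathcal X,\mathcal A,P,\gamma,\nu_0)$ be a finite MDP with discount factor $\gamma\in(0,1)$ and initial distribution $\nu_0$. Put
$$K=|\mathcal A|\ge2,\qquad \Lambda=\log K,\qquad H=\frac1{1-\gamma}.$$
A policy $\pi$, possibly history-dependent, has occupancy measure $\mu^\pi(x,a)=\sum_{t\ge0}\gamma^t\,\mathbf P^\pi[x_t=x,a_t=a]$. This measure has mass $H$, and the discounted cost of $\pi$ under $c$ is $\langle\mu^\pi,c\rangle$. The occupancy measures form the polytope
$$\mathcal F=\{\mu\ge0:(B-\gamma P)^T\mu=\nu_0\},$$
where $B^T$ sums over actions. Every point of $\mathcal F$ is attained by a stationary policy [2].

An arbitrary vector $u$ defines a policy $\pi_u(a|x)\propto[u(x,a)]_+$, taken to be uniform where all these weights vanish. Its total constraint violation is
$$V(u)=\|[u]_-\|_1+\|(B-\gamma P)^Tu-\nu_0\|_1 .$$
We use the following consequence of [3, Lemma 2]:
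$$\|\mu^{\pi_u}-u\|_1\le 2H\,V(u).\tag{1}$$

## 3 Feature Selection Framework

### 3.1 Problem statement

The admissible costs are $\Psi w$ with $\|w\|_\infty\le1$, where $\Psi$ has $n$ columns and entries in $[-1,1]$. Let $\kappa>0$ be the largest $\ell_1$-norm of a row of $\Psi$. Against an expert $\pi_E$, the AL loss of a vector $u$ is
$$\ell_E(u)=\max_{\|w\|_\infty\le1}\langle u-\mu^{\pi_E},\Psi w\rangle=\|\Psi^T(u-\mu^{\pi_E})\|_1 .$$
On $\mathcal F$ it is at most $2\kappa H$, so we measure accuracy in units of $\kappa H$.

**Definition 1.** Let $\varepsilon\in(0,1)$. A matrix $\Phi\in\mathbf R^{|\mathcal X||\mathcal A|\times d}$ is *$\varepsilon$-universal* if for every expert there is $\theta\in\mathbf R^d$ with
$$\Phi\theta\in\mathcal F\qquad\text{and}\qquad \ell_E(\Phi\theta)\le\varepsilon\kappa H .$$
It is *weakly $\varepsilon$-universal* if for every expert there is $\theta\in\mathbf R^d$ with
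$$\ell_E(\Phi\theta)+\kappa H\,V(\Phi\theta)\le\varepsilon\kappa H.\tag{2}$$

The first notion says that the reduced program of [3] is accurate for every expert. The second says the same of its penalized form. The right-hand side of the guarantee in [3, Theorem 1] is at least $\ell_E(\mu^{\pi_{\Phi\theta}})+4\kappa HV(\Phi\theta)$, which by (1) dominates the left-hand side of (2). So weak universality is necessary for that guarantee to give accuracy $\varepsilon$ for every expert.

Let $d^*(n)=d^*(n;\varepsilon,\gamma,K)$ be the least $d$ such that every MDP with these parameters and $n$ cost features has an $\varepsilon$-universal matrix with at most $d$ columns. Our aim is to estimate $d^*(n)$.

It matters that we take a span and not a convex hull of occupancy measures. Consider $n$ equally likely initial states, and let the first action, a sign, be recorded in the state forever. Let the $i$-th cost feature equal that sign on trajectories started at $i$, and zero elsewhere. Then $\Psi^T\mathcal F=(H/n)[-1,1]^n$. If mixtures of $d$ policies serve all experts, then every $s\in\{\pm1\}^n$ has inner product at least $(1-\varepsilon)n$ with one of $d$ fixed points of $[-1,1]^n$. Hoeffding's inequality gives $d\ge e^{(1-\varepsilon)^2n/2}$.

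### 3.2 The polynomial approximation view

A *planner of degree $k$ and accuracy $\varepsilon$* is a polynomial map $c\mapsto\mu_c$ of degree at most $k$ such that
$$\mu_c\in\mathcal F,\qquad \langle\mu_c,c\rangle\le\min_{\mu\in\mathcal F}\langle\mu,c\rangle+\varepsilon H\qquad\text{whenever }\|c\|_\infty\le1.$$

**Lemma 1.** If the MDP has a planner of degree $k$ and accuracy $\varepsilon$, then every $\Psi$ admits an $\varepsilon$-universal $\Phi$ with $d\le\binom{n+k}{k}\le(n+1)^k$. The columns of $\Phi$ are occupancy measures, and weights with $\|\theta\|_\infty\le1$ suffice.

We obtain planners from entropy regularization. For real $\beta$, let $U_\beta$ be the unique solution of the soft Bellman equation, and let $\pi_\beta$ be the associated policy:
$$U_\beta(x)=\log\sum_a e^{-\beta c(x,a)+\gamma(PU_\beta)(x,a)},\qquad \pi_\beta(a|x)=e^{-\beta c(x,a)+\gamma(PU_\beta)(x,a)-U_\beta(x)} .$$
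For $\beta>0$, this policy minimizes the discounted cost minus $1/\beta$ times the discounted entropy [19]. Its cost therefore exceeds the optimum by at most $H\Lambda/\beta$.

**Lemma 2.** Let $\|c\|_\infty\le1$, $\beta(s)=\Lambda(e^s-1)$ and $\omega=1/(40H\Lambda)$. For each $(x,a)$, the function $s\mapsto\pi_{\beta(s)}(a|x)$ extends holomorphically to the strip $|\operatorname{Im}s|<\omega$, where its modulus is at most $8$.

The width of the strip depends on neither $P$ nor $|\mathcal X|$. In the variable $\beta$ the strip is a sector. Because the sector widens as $\beta$ grows, the resulting degree is polynomial in $1/\varepsilon$.

When there are many actions, we use a different device.

**Lemma 3.** For every $\delta>0$ there is $C_\delta$ such that, for all $K$, there is a polynomial map $\sigma:[0,1]^K\to\mathcal P([K])$ of degree at most $C_\delta\sqrt K$ with $\langle\sigma(v),v\rangle\ge\max_av_a-\delta$ for all $v\in[0,1]^K$.

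## 4 Construction and main results

Algorithm 1 turns Lemma 2 into a basis. Step 3 makes the truncated series an exact probability distribution, so no constraint is violated.

> **Algorithm 1. A universal occupancy basis.**
>
> **Given** the MDP, the cost basis $\Psi$ and $\varepsilon\in(0,1)$:
>
> 1. Set $\delta=\varepsilon/3$, $\eta=\delta/(3KH)$, $R=(1+1/\delta)^{2/\omega}$, $\zeta_*=(R-1)/(R+1)$, $D=\lceil R\log(8R/\eta)\rceil$ and $N=\lceil H\log(2/\delta)\rceil$.
> 2. Expand $\pi_{\beta(\omega\operatorname{artanh}\zeta)}=\sum_{j\ge0}g_j(c)\,\zeta^j$ at $\zeta=0$.
> 3. Set $\hat\pi_c=\big(\eta+\sum_{j\le D}g_j(c)\,\zeta_*^j\big)/(1+K\eta)$, entrywise.
> 4. Let $\mu_c$ be the occupancy measure of following $\hat\pi_c$ for $N$ steps and acting uniformly afterwards.
> 5. From $\{\mu_{\Psi w/\kappa}:\|w\|_\infty\le1\}$, return a basis of its span of maximal volume.

**Theorem 1.** For every MDP and every $\Psi$, Algorithm 1 returns an $\varepsilon$-universal matrix with
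$$d\le(n+1)^k,\qquad k=(4/\varepsilon)^{90H\log K}.$$
Its columns are occupancy measures, and weights with $\|\theta\|_\infty\le1$ suffice.

These features suit the stochastic subgradient method of [3]. The radius $\sqrt d$ is enough. If pairs are sampled from the normalized sum of the columns and states from $\nu_0$, the two importance-sampling constants of that paper satisfy $C_1\le dH$ and $C_2=\sqrt d$.

The next result shows that the exponent must be very large. Both of our lower bounds allow arbitrary real $\Phi$ and unbounded $\theta$, and they use only experts that are optimal for an admissible cost.

**Theorem 2.** Let $h\ge1$ be an integer, $m=K^h$, $\alpha\in(0,1/2)$, $\varepsilon\le2(1-2\alpha)\gamma^{h-1}$ and $n\ge m^{10}$. There is an MDP with a random initial state, deterministic transitions and $n$ cost features, in which every $\varepsilon$-universal matrix has
$$d\ \ge\ \frac{\alpha^2}{64}\;n^{\frac14\sqrt{\alpha m/\log(1/\alpha)}\,-1}.$$
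In particular, for $\gamma\ge1/2$, $\varepsilon\in(0,1)$ and all sufficiently large $n$,
$$d^*(n)\ge n^{k'},\qquad k'=\tfrac1{10}(1/\varepsilon)^{(H\log K)/3}-2.\tag{3}$$

Theorems 1 and 2 identify the exponent as $(1/\varepsilon)^{\Theta(H\log K)}$, with absolute constants, for $\gamma\ge1/2$ and all $\varepsilon$ below an absolute constant. For many actions, the square root in Theorem 2 is exact.

**Theorem 3.** Suppose that $2\gamma^h<\varepsilon<2\gamma^{h-1}$ for an integer $h\ge1$. There is $C=C(\gamma,\varepsilon)$ such that, for all $K\ge C$ and $n\ge K^{10h}$,
$$C^{-1}K^{h/2}\ \le\ \frac{\log d^*(n)}{\log n}\ \le\ C\,K^{h/2}.$$

We now turn to the penalized program. The penalty was introduced for computational reasons, but it can also save a great many features.

**Proposition 1.** The MDP constructed for Theorem 2 has a weakly $\varepsilon$-universal matrix with $d\le n^{8\lceil\log(8H/\varepsilon)\rceil+1}$.

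For fixed $\varepsilon$, the exponent drops on this example from exponential in $H$ to logarithmic in $H$. With random transitions, a saving of this size is impossible in general.

**Theorem 4.** Let $b\ge2$ and $r\ge1$ be integers, let $q$ be the least power of two with $q\ge8br$, and put $L=1+r(2b-1)\log_2q$. If $\varepsilon\le\gamma^L/15$, there is an MDP with two actions and $n=q^{r+2}$ cost features in which every weakly $\varepsilon$-universal matrix has
$$d\ge2^{\,b^r/2-4}.$$

The hypothesis holds for $\varepsilon=1/60$ whenever $H\ge L$. Two choices of parameters are instructive.

- Take $b=2$ and $r$ as large as possible. Then $n=2^{O(H)}$ and $\log d\ge2^{\Omega(H/\log H)}$, while Theorem 1 achieves $\log d\le2^{O(H)}$.
- Take $b=r^a$ for a fixed positive integer $a$, let $H=L$ and let $r\to\infty$. Then a horizon polylogarithmic in $n$ forces $\log d\ge n^{a/(a+1)-o(1)}$.

We leave open the exact exponent for weak universality when $H$ is fixed and $n\to\infty$.

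## A Proofs

### Proof of Lemma 1

The compact set $S=\{\mu_{\Psi w/\kappa}:\|w\|_\infty\le1\}\subset\mathcal F$ lies in the span of the coefficient vectors of a polynomial of degree at most $k$ in $w$. Its span therefore has dimension $d\le\binom{n+k}k$.

As in the construction of barycentric spanners [20], choose $\phi_1,\dots,\phi_d\in S$ with the largest absolute determinant within this span. By Cramer's rule, every point of $S$ equals $\Phi\theta$ with $\|\theta\|_\infty\le1$. The same is then true of every point of $\operatorname{conv}S\subset\mathcal F$. The minimax theorem gives
$$\min_{\mu\in\operatorname{conv}S}\ell_E(\mu)=\max_{\|w\|_\infty\le1}\ \min_{\mu\in\operatorname{conv}S}\langle\mu-\mu^{\pi_E},\Psi w\rangle\le\varepsilon\kappa H,\tag{4}$$
where the inequality follows by taking $\mu=\mu_{\Psi w/\kappa}$. ∎

### Proof of Lemma 2

Fix a real $s_0$, and write $\beta_0=\beta(s_0)$ and $\pi=\pi_{\beta_0}$. We construct the extension on the disc $|s-s_0|<\omega$. Put $z=e^{s-s_0}-1$. Since $\omega<0.037$, we have $|z|\le1.02\,\omega$. Also,
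$$\beta(s)=(1+z)\beta_0+\Lambda z.\tag{5}$$
Define
$$p_z(a|x)=\pi(a|x)^{1+z}e^{-\Lambda zc(x,a)},\qquad (\mathcal T_zW)(x)=\operatorname{Log}\sum_ap_z(a|x)\,e^{\gamma(PW)(x,a)},$$
where $\operatorname{Log}$ is the principal branch.

For real $s$, the map $\mathcal T_z$ is a $\gamma$-contraction on real vectors. Substituting (5) into the soft Bellman equation shows that its fixed point is $W=U_{\beta(s)}-(1+z)U_{\beta_0}$, and that
$$\pi_{\beta(s)}(a|x)=p_z(a|x)\,e^{\gamma(PW)(x,a)-W(x)}.\tag{6}$$

We claim that, for complex $s$ in the disc, $\mathcal T_z$ maps the complex ball $\|W\|_\infty\le1$ into itself. We use $|e^\xi-1|\le e^{|\xi|}-1$, together with $\sum_a\pi(a|x)^{1-t}\le K^t$ for $t\in[0,1]$. These give
$$\sum_a|p_z(a|x)-\pi(a|x)|\le K^{|z|}\sum_a\pi(a|x)^{1-|z|}-1\le K^{2|z|}-1\le e^{0.051/H}-1\le\frac1{18H}.\tag{7}$$

A univalent function $f$ on the unit disc has convex image if $\operatorname{Re}(1+\zeta f''(\zeta)/f'(\zeta))>0$ there [21, Chapter 2]. Applying this to $f(\zeta)=e^{\gamma\zeta}$ and taking closures shows that $\{e^v:|v|\le\gamma\}$ is convex. Hence, if $\|W\|_\infty\le1$,
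$$\sum_a\pi(a|x)e^{\gamma(PW)(x,a)}=e^v\qquad\text{for some }|v|\le\gamma.$$
By (7), the sum defining $(\mathcal T_zW)(x)$ equals $e^v(1+\xi)$ with $|\xi|\le e^2/(18H)\le1/(2H)$. Now
$$|v+\operatorname{Log}(1+\xi)|\le\gamma+2|\xi|\le\gamma+1/H=1.$$
So the sum has positive real part, and its principal logarithm has modulus at most one. This proves the claim.

The iterates $\mathcal T_z^j0$ are therefore holomorphic in $s$ and bounded by one on the disc. They converge for real $s$. By Vitali's theorem, they converge throughout the disc to a holomorphic $W$ with $\|W\|_\infty\le1$. Formula (6) then extends $\pi_{\beta(s)}(a|x)$, with modulus at most $(1+1/18)e^2<8$.

These discs cover the strip. When two of them overlap, their intersection is connected and contains a real interval, so the two extensions agree there. ∎

### Proof of Lemma 3

It suffices to obtain error $4\delta$ when $1/\delta\ge2$ is an integer. Put
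$$M=\lceil4\log(1/\delta)\rceil,\qquad \eta=\min\Big\{\frac1{18},\ \frac{\delta}{2M(1+1/\delta)}\Big\}.$$

Call a polynomial map $p$ from $[0,1]^K$ to nonnegative vectors of sum at most one a *trial*. It selects action $a$ with probability $p_a(v)$, and otherwise fails. Running $p$ and then, upon failure, $p'$ gives the trial $p+(1-\sum_ap_a)p'$. Its degree is at most the sum of the two degrees.

Fix a threshold $t\in[0,1]$. Call $a$ *good* if $v_a\ge t$, and *bad* if $v_a\le t-\delta$. For $j\ge0$, let $N_j=\lceil2\delta^{-2}\log(2^j/\eta)\rceil$ and
$$e_j(y)=\mathbf P\big[\operatorname{Bin}(N_j,y)\ge(t-\delta/2)N_j\big].$$
This is a polynomial of degree at most $N_j$. By Hoeffding's inequality, $e_j(v_a)\ge1-\eta2^{-j}$ for good $a$, and $e_j(v_a)\le\eta$ for bad $a$. Define
$$p^0_a=\frac{e_0(v_a)}K,\qquad s_j=\sum_ap^j_a,\qquad p^{j+1}_a=p^j_a\,(3-4s_j)^2\,e_{j+1}(v_a).$$
Each $p^j$ is a trial, because $1-s(3-4s)^2=(1-s)(1-4s)^2$. The degrees satisfy $D_{j+1}\le3D_j+N_{j+1}$, so $D_j=O_\delta(3^j)$.

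A *round* runs $p^0,\dots,p^J$ in turn, where $J=\lceil\log_9K\rceil$. It has degree $O_\delta(\sqrt K)$. The mass that $p^j$ puts on bad actions is at most $\eta(9\eta)^j\le\eta2^{-j}$. So a round selects a bad action with probability at most $2\eta$.

If a good action $a$ exists, then $\sum_{j\le J}s_j\ge1/4$. Otherwise we would have
$$s_J\ge p_a^J\ge\frac{9^J}K\Big(1-\frac43\sum_{j<J}s_j\Big)^2(1-2\eta)\ge\frac49\cdot\frac89>\frac14,$$
which is a contradiction. In that case the round fails with probability $\prod_j(1-s_j)\le e^{-1/4}$.

Let $\sigma$ run $M$ rounds at each of the thresholds $1,1-\delta,\dots,0$, in this order, and choose uniformly if all of them fail. Its degree is $O_\delta(\sqrt K)$. Let $t_*$ be the largest threshold not exceeding $\max_av_a$. With probability at least $1-\delta$, an action is selected at a threshold $t\ge t_*$. With probability at most $\delta$, an action is selected that is bad for its threshold. So with probability at least $1-2\delta$, the selected value is at least $\max_av_a-2\delta$. The expected shortfall is at most $4\delta$. ∎

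### Proof of Theorem 1

By Lemma 1, it suffices to show that $c\mapsto\mu_c$ is a planner of accuracy $\varepsilon$ and degree at most $k$.

*Feasibility.* On the unit disc, $|\operatorname{Im}\operatorname{artanh}\zeta|<1$. By Lemma 2 and Cauchy's estimates, the series in Step 2 converges there, and all entries of $g_j(c)$ have modulus at most $8$. These entries are real.

We have $\omega\operatorname{artanh}\zeta_*=\log(1+1/\delta)$, so the series at $\zeta_*$ sums to $\pi_{\Lambda/\delta}$. Since $1-\zeta_*\ge1/R$, truncation at degree $D$ changes each entry by at most $8Re^{-D/R}\le\eta$. The entries of the series at a given state sum to one identically in $\zeta$, so the truncated entries also sum to one. Hence $\hat\pi_c$ is a policy, $\mu_c\in\mathcal F$, and
$$\|\hat\pi_c(\cdot|x)-\pi_{\Lambda/\delta}(\cdot|x)\|_1\le3K\eta=\delta/H\qquad\text{for all }x.$$

*Accuracy.* The policy $\pi_{\Lambda/\delta}$ has excess cost at most $\delta H$. Under it and under $\hat\pi_c$, the laws of $(x_t,a_t)$ differ by at most $(t+1)\delta/H$ in $\ell_1$. Since $\sum_t(t+1)\gamma^t=H^2$, their costs differ by at most $\delta H$. Switching to uniform actions after $N$ steps changes the cost by at most $2\gamma^NH\le\delta H$. The total excess is at most $\varepsilon H$.

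*Degree.* The policy $\pi_\beta$ depends on $(\beta,c)$ only through the vector $\beta c$. This dependence is smooth by the implicit function theorem, because the Jacobian of the soft Bellman equation in $U$ is the identity minus $\gamma$ times a stochastic matrix. Since $\beta(\omega\operatorname{artanh}\zeta)$ vanishes at $\zeta=0$, the chain rule shows that $g_j(c)$ is a polynomial in $c$ of degree at most $j$. So $\hat\pi_c$ has degree at most $D$.

The vector $\mu_c$ is a fixed linear function of the probabilities of the histories $(x_0,a_0,\dots,x_{N-1},a_{N-1})$. Its degree is therefore at most $ND$.

Finally, let $Y=(4/\varepsilon)^{H\Lambda}$. Then $Y\ge\max\{2.6,K,H\}$, $Y^2\ge4/\varepsilon$ and $R\le Y^{80}$. It follows that
$$8R/\eta=18KHR\,(4/\varepsilon)\le Y^{88},\qquad D\le88\,Y^{80}\log Y+1\le Y^{86},\qquad N\le Y^3+1\le Y^4 .$$
Hence $ND\le Y^{90}=k$. ∎

### Proof of Theorem 2

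Put $p=\log(1/\alpha)/m$. If $p>1/2$, the first claimed bound is less than one, so assume $p\le1/2$.

*The MDP.* Let $b=\lfloor n/m\rfloor$. A state consists of a context $x\in[b]^m$ and a word of at most $h$ actions. Initially the context is uniform and the word is empty. Each action is appended to the word. Words of length $h$ are absorbing. We call them leaves and identify them with $[m]$.

For $(j,i)\in[m]\times[b]$, let $\psi_{j,i}$ be the indicator of the state-action pairs that enter or remain at leaf $j$ in a context with $x_j=i$. Any remaining cost features are zero. Then $\kappa=1$.

For $y\in\{0,1\}^{[m]\times[b]}$, use the cost weights $w=1-2y$. Say that a trajectory *succeeds* if it reaches a leaf $j$ with $y_{j,x_j}=1$. A policy with success probability $s$ has cost $\gamma^{h-1}H(1-2s)$.

Let $\Phi$ be $\varepsilon$-universal, and let $\theta(y)$ be the weights it provides against an optimal expert for this cost. Let $g_x(y)\in[0,1]$ be the success probability, in context $x$, of the policy with occupancy measure $\Phi\theta(y)$. The overall success probability of this policy is within $\varepsilon/(2\gamma^{h-1})\le1-2\alpha$ of the optimum.

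The probability of reaching leaf $j$ from context $x$ is a fixed linear function of $\theta(y)$. Therefore all the functions $g_x$ lie in the space
$$E=\operatorname{span}\{y\mapsto y_{j,i}\,\theta_l(y):j\in[m],\ i\in[b],\ l\in[d]\},\qquad \dim E\le nd .$$

*A univariate polynomial.* For $t\in[0,1]$, draw $x$ uniformly. Then draw the bits of $y$ independently, with mean $t$ at the $m$ positions $(j,x_j)$ and mean $p$ elsewhere. Let $F(t)$ be the expectation of $g_x(y)$. At $t=p$, the context and $y$ are independent, and the optimal success probability has mean $1-(1-p)^m\ge1-\alpha$. Hence
$$0\le F\le1\text{ on }[0,1],\qquad F(0)=0,\qquad F(p)\ge\alpha.\tag{8}$$

We work in $L_2$ of the product Bernoulli$(p)$ measure, with orthonormal basis
$$\chi_S(y)=\prod_{e\in S}\frac{y_e-p}{\sqrt{p(1-p)}}.$$
Put $\tau=(t-p)/\sqrt{p(1-p)}$. Given $x$, the law of $y$ has density $\prod_j(1+\tau\chi_{\{(j,x_j)\}})$ with respect to this measure. Writing $x(T)=\{(j,x_j):j\in T\}$, we obtain
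$$F(t)=\sum_{l=0}^m A_l\,\tau^l,\qquad A_l=\sum_{T\subseteq[m],\,|T|=l}\mathbf E_x\langle g_x,\chi_{x(T)}\rangle .$$

Let $\Pi$ be the orthogonal projection onto $E$. Then $|\langle g_x,\chi_S\rangle|\le\|\Pi\chi_S\|_2$ and $\sum_S\|\Pi\chi_S\|_2^2=\dim E\le nd$. There are $\binom mlb^l$ distinct sets $x(T)$ with $|T|=l$. Each determines $T$ and occurs with probability $b^{-l}$. By Cauchy–Schwarz,
$$|A_l|\le b^{-l}\Big(\binom ml b^l\,nd\Big)^{1/2}\le\sqrt{nd}\,(m/b)^{l/2}.$$
We have $\tau^2\le1/p$, $p\ge(\log2)/m$ and $b\ge n/(2m)$. So $\tau^2m/b\le3m^3/n\le n^{-1/2}$, and
$$|A_l\,\tau^l|\le\sqrt{nd}\;n^{-l/4}\qquad\text{for all }t\in[0,1].\tag{9}$$

*Conclusion.* Let $k_0=\sqrt{\alpha/(4p)}$, and let $\tilde F$ be the sum of the terms with $l<k_0$. By (9),
$$|F-\tilde F|\le2\sqrt{nd}\,n^{-k_0/4}\quad\text{on }[0,1].$$
Suppose that this bound is at most $\alpha/4$. Then $\tilde F$ maps $[0,1]$ into an interval of length $5/4$. Markov's inequality states that a polynomial of degree $k$ which maps $[0,1]$ into an interval of length $\Delta$ has derivative at most $k^2\Delta$ there in absolute value. With (8), this gives
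$$\frac\alpha2\le\tilde F(p)-\tilde F(0)\le\frac54k_0^2\,p=\frac{5\alpha}{16},$$
which is a contradiction. Hence $d\ge(\alpha^2/64)\,n^{k_0/2-1}$, as claimed.

For (3), take $\alpha=1/4$ and $h=1+\lfloor\log(1/\varepsilon)/\log(1/\gamma)\rfloor$. Then $\alpha^2/64=2^{-10}\ge1/n$, so $d\ge n^{\sqrt m/10-2}$. For $\gamma\ge1/2$ we have $\log(1/\gamma)\le3/(2H)$, and therefore $\sqrt m\ge(1/\varepsilon)^{H\Lambda/3}$. ∎

### Proof of Theorem 3

The lower bound follows from Theorem 2, with $\alpha$ defined by $\varepsilon=2(1-2\alpha)\gamma^{h-1}$.

For the upper bound, choose $\delta>0$ with $2(h\delta+\gamma^h)\le\varepsilon$. Let $\sigma$ be the map of Lemma 3, of degree $D\le C_\delta\sqrt K$. For $\|c\|_\infty\le1$, use the reward $(1-c)/(2H)$. Set $v_h=0$, and for $t=h-1,\dots,0$ define
$$Q_t=\frac{1-c}{2H}+\gamma Pv_{t+1},\qquad \pi_t(\cdot|x)=\sigma(Q_t(x,\cdot)),\qquad v_t(x)=\langle\pi_t(\cdot|x),Q_t(x,\cdot)\rangle .$$
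Backward induction gives three facts:

- $Q_t$ and $v_t$ take values in $[0,1]$;
- $\pi_t$ and $v_t$ are polynomials in $c$ of degree at most $(D+1)^{h-t}$;
- $v_t$ is within $(h-t)\delta$ of the optimal reward over $h-t$ steps.

Follow $\pi_0,\dots,\pi_{h-1}$ and then act uniformly. This loses at most $h\delta+\gamma^h$ in reward, hence at most $2H(h\delta+\gamma^h)\le\varepsilon H$ in cost. The occupancy measure has degree at most $h(D+1)^h=O_{\gamma,\varepsilon}(K^{h/2})$. Lemma 1 completes the proof. ∎

### Proof of Proposition 1

We use the notation of the proof of Theorem 2, and put $\lambda=\lceil\log(8H/\varepsilon)\rceil$ and $k=8\lambda$.

Given $w$, order the positions $(j,i)$ by increasing $w_{j,i}$, breaking ties arbitrarily. Let $G$ consist of the first $\min\{\lambda b,mb\}$ positions. Let $Z(x)$ count the positions $(j,x_j)$ that lie in $G$. Let $Z_j(x)$ count the positions $(j',x_{j'})$ that precede $(j,x_j)$. An optimal policy goes to the leaf with $Z_j(x)=0$. We approximate this indicator by
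$$f_j(x)=\mathbf 1[(j,x_j)\in G]\sum_{i<k}(-1)^i\binom{Z_j(x)}i .$$

By the Bonferroni inequalities, the error is at most $\binom{Z_j}k$ when $(j,x_j)\in G$. The variable $Z$ is a sum of independent indicators. Either it has mean $\lambda$, or it equals $m\le\lambda$ identically. Hence
$$\mathbf E_x\sum_j\big|f_j-\mathbf 1[Z_j=0]\big|\le\mathbf P[Z=0]+\mathbf E\binom Z{k+1}\le e^{-\lambda}+\frac{\lambda^{k+1}}{(k+1)!}\le2e^{-\lambda}.$$

Let $\mu_{x,j}$ be the discounted visitation vector of the path from context $x$ to leaf $j$, with a fixed action thereafter. Then $u_w=b^{-m}\sum_{x,j}f_j(x)\mu_{x,j}$ is within $2He^{-\lambda}$ in $\ell_1$ of an optimal occupancy measure $\mu_w$.

Each $f_j$ is a sum of functions of at most $k$ coordinates of $x$. Such sums form a space of dimension $\sum_{i\le k}\binom mi(b-1)^i\le(mb)^k$. So all the $u_w$ lie in one space of dimension at most $m(mb)^k\le n^{k+1}$.

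By the argument in (4), every expert is matched exactly by some convex combination $\mu$ of the $\mu_w$. The same combination $u$ of the $u_w$ satisfies $\ell_E(u)\le\|u-\mu\|_1$ and $V(u)\le3\|u-\mu\|_1$. The left-hand side of (2) is thus at most $8H^2e^{-\lambda}\le\varepsilon H$. ∎

### Proof of Theorem 4

Let $\mathbb F$ be the field with $q$ elements, fix $I\subset\mathbb F$ with $|I|=b$, and put $N=b^r$. For $x\in\{0,1\}^{I^r}$, let $\tilde x$ be the polynomial on $\mathbb F^r$ that interpolates $x$ and has degree less than $b$ in each variable. Since $\mathbb F$ has characteristic two, the inner product of $x$ and $y$ modulo two is
$$x\cdot y=\sum_{t\in I^r}\tilde x(t)\,\tilde y(t).$$

*The MDP.* The initial state is a uniform $x\in\{0,1\}^{I^r}$, and the state records the whole history. The first action is a bit $v_0$. In round $i=1,\dots,r$, the agent uses $(2b-1)\log_2q$ binary actions to write a univariate polynomial $f_i$ over $\mathbb F$ of degree at most $2b-2$. The last transition of the round draws $t_i\in\mathbb F$ uniformly, and we set $v_i=f_i(t_i)$. After $L$ steps the state is absorbing.

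Call the absorbing state *consistent* if $\sum_{a\in I}f_i(a)=v_{i-1}$ for every $i$. For $(t,\xi,v)\in\mathbb F^r\times\mathbb F\times\mathbb F$, let $\psi_{t,\xi,v}$ be the indicator of the consistent absorbing states with $(t_1,\dots,t_r)=t$, $\tilde x(t)=\xi$ and $v_r=v$. There are $q^{r+2}$ cost features, and $\kappa=1$.

For $y\in\{0,1\}^{I^r}$, use the weights $w_{t,\xi,v}=-\mathbf 1[v=\xi\,\tilde y(t)]$. Say that a trajectory is *accepted* if it ends in a consistent state with $v_r=\tilde x(t)\tilde y(t)$. The cost of a policy is $-\gamma^LH$ times its acceptance probability.

*Good policies compute the inner product.* Define
$$f_i^*(T)=\sum_{a\in I^{r-i}}(\tilde x\tilde y)(t_1,\dots,t_{i-1},T,a).$$
The expert who plays $v_0=x\cdot y$ and $f_i=f_i^*$ is always accepted, and is therefore optimal.

Call $v_0$ correct if it equals $x\cdot y$. For $i\ge1$, call $v_i$ correct if it equals $f_i^*(t_i)$. If $v_{i-1}$ is incorrect and the $i$-th consistency check holds, then $f_i\ne f_i^*$. In that case $v_i$ is correct with probability at most $(2b-2)/q$. Acceptance requires all checks to hold and $v_r$ to be correct. So, given an incorrect $v_0$, any policy is accepted with probability at most $2br/q\le1/4$.

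Let $u_y=\Phi\theta(y)$ satisfy (2) for this expert, and put $\mu_y=\mu^{\pi_{u_y}}$. By (1),
$$\|\mu_y-u_y\|_1\le2\varepsilon H,\qquad \ell_E(\mu_y)\le\ell_E(u_y)+2HV(u_y)\le2\varepsilon H .$$
So $\pi_{u_y}$ is rejected with probability at most $2\varepsilon\gamma^{-L}$. Its first action is therefore incorrect with probability at most $\frac83\varepsilon\gamma^{-L}$.

Every state-action pair $z$ determines an initial state $x(z)$ and a first action $v_0(z)$. Define the linear map
$$(\Gamma u)(x)=\frac{2^N}H\sum_{z:\,x(z)=x}(-1)^{v_0(z)}u(z).$$
Below, $L_p$-norms and inner products refer to uniform $x$. We have $\|\Gamma u\|_{L_1}\le\|u\|_1/H$, and $(\Gamma\mu_y)(x)$ is the mean of $(-1)^{v_0}$ given $x$. With $\chi_y(x)=(-1)^{x\cdot y}$ and $g_y=\Gamma u_y$, it follows that
$$\|g_y-\chi_y\|_{L_1}\le\tfrac{16}3\,\varepsilon\gamma^{-L}+2\varepsilon\le\tfrac12.\tag{10}$$

*Counting dimensions.* The functions $g_y$ span a space $E$ of dimension at most $d$. Choose a basis $(e_i)$ of maximal volume in the $L_1$ unit ball of $E$. Since $\|g_y\|_{L_1}\le2$, Cramer's rule gives $|g_y|\le2\sum_i|e_i|$ pointwise.

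The set $G=\{x:\sum_i|e_i(x)|\le4d\}$ has probability at least $3/4$. Using (10),
$$\langle g_y\mathbf 1_G,\chi_y\rangle\ge\tfrac34-\tfrac12=\tfrac14,\qquad \|g_y\mathbf 1_G\|_{L_2}^2\le8d\,\|g_y\|_{L_1}\le16d .$$
Let $\Pi$ be the orthogonal projection onto $\{g\mathbf 1_G:g\in E\}$. These two bounds give $\|\Pi\chi_y\|_{L_2}^2\ge1/(256d)$ for every $y$. The $2^N$ functions $\chi_y$ are orthonormal, so
$$\frac{2^N}{256\,d}\le\sum_y\|\Pi\chi_y\|_{L_2}^2\le d .$$
Hence $d\ge2^{N/2-4}$. ∎
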